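# A Hautus Test for Polytopic LPV Systems: Exact Limits of State Feedback under Arbitrarily Fast Parameter Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the best exponential rate that causal state feedback can guarantee for a continuous-time polytopic linear parameter-varying (LPV) system whose measured parameters vary arbitrarily fast. We introduce Hautus certificates, which consist of finitely many parameter values and vectors satisfying an eigenvector-like equation. We prove that the supremum of their margins equals the optimal rate over all causal controllers. For rational data, this rate is therefore computable to any accuracy, although it is discontinuous in the data. For positive definite weights, we also characterize stabilizability and the best guaranteed linear quadratic regulator (LQR) cost by the coupled Riccati equations of finite Markov chains. Finally, we show that no finite test of this kind exists for rate-bounded parameters. There, no algorithm can separate plants that admit every decay rate from plants that cannot be stabilized, even if the input matrix is constant.

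## I. Introduction

LPV systems describe plants whose dynamics depend on parameters that are measured online but not known in advance. Stability of all frozen-time closed loops does not imply stability under parameter variations [1], so every design method needs a further condition.

Gießler, Strehle, Illerhaus and Hohmann [2] ask for a dynamic state feedback that is stable under arbitrarily fast variations and minimizes the LQR cost. They assume that every frozen-time system is stabilizable. Their controller succeeds if a box around all frozen-time LQR gains admits a common quadratic Lyapunov function. When such a condition fails, the designer does not learn whether the method or the plant is at fault.

For time-invariant plants, the Hautus test [3] settles this question. The only obstruction to stabilization is an unstable left eigenvector that annihilates the input matrix. This paper gives the corresponding theorem for LPV systems.

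### A. Literature Review

Quadratic stabilizability is characterized in [4], but it is strictly stronger than stabilizability [5]. Polyhedral Lyapunov functions are nonconservative [6] and lead to linear dynamic gain-scheduled controllers [7], [8]. For discrete-time switched systems, [9] gives a complete hierarchy of linear matrix inequalities, and [10] shows that controller memory is not needed. These results certify that a controller exists. Failure at a finite level of a hierarchy does not show that none exists.

Less is known in the negative direction. The certificates of [11] exclude Lyapunov functions from a prescribed class. The closest work is [12], which bounds the optimal stabilizing rate of discrete-time switched systems by means of seminorms. Without inputs, periodic switching gives tight lower bounds on the joint spectral radius [13]. It can therefore be approximated, although comparing it with one is undecidable [14].

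With unconstrained inputs in continuous time, two difficulties arise. First, a plant can be controllable along every single parameter trajectory and still not be stabilizable (Section V). Second, the optimal rate is discontinuous in the data, as $\dot x=x+bu$ shows at $b=0$. Lower bounds thus need not survive discretization or gridding. We are not aware of an earlier complete family of finite lower-bound certificates in this setting, or of a proof that the optimal rate is computable.

### B. Contributions

For affine system matrices on a parameter polytope, we prove the following.

1. Under arbitrarily fast variations, the optimal rate over all causal controllers is the supremum of the margins of finite Hautus certificates (Theorem 1).
2. For rational data, this rate is computable to any accuracy (Corollary 1). No efficiency claim is made.
3. Under arbitrarily fast variations and for positive definite weights, the plant is stabilizable exactly when the Riccati solutions of all finite Markov chains on the polytope exist and are uniformly bounded. Their upper envelope is then the best guaranteed LQR cost (Theorem 2).
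4. Under rate bounds, no algorithm approximates the optimal rate, and no complete system of finite, verifiable lower-bound certificates exists (Theorem 3).

### C. Paper Organization

Section II collects preliminaries, and Section III defines the optimal rate and the certificates. Section IV contains the main results. Section V solves an example exactly, and Section VI concludes.

### D. Notation

The Euclidean norm and its induced norm are $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$. A set $\mathcal S$ is symmetric if $\mathcal S=-\mathcal S$. The tangent cone $T_{\mathcal S}(p)$ of a convex set at $p\in\mathcal S$ is the closure of $\{t(q-p):t\ge0,\ q\in\mathcal S\}$. We set $\sup\emptyset=-\infty$.

## II. Preliminaries

### A. LPV Systems

Let $\mathcal P\subset\mathbb R^d$ be a nonempty compact convex polytope. We consider

$$\dot x=A(\rho(t))x+B(\rho(t))u,\qquad x(0)=x_0,\tag{1}$$

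where $A(\rho)\in\mathbb R^{n\times n}$ and $B(\rho)\in\mathbb R^{n\times m}$ are affine in $\rho$. The case of a constant $B$, studied in [2], is included.

The class $\mathcal F^\infty$ consists of the piecewise continuous trajectories in $\mathcal P$ with finitely many jumps on bounded intervals. For a polytope $\mathcal V\ni0$, the class $\mathcal F^{\mathcal V}$ consists of the Lipschitz trajectories in $\mathcal P$ with $\dot\rho\in\mathcal V$ almost everywhere. We are interested in bounds

$$\|x(t)\|+\|u(t)\|\le Ce^{\gamma t}\|x_0\|\quad\text{for almost all }t\ge0,\tag{2}$$

where $C$ is independent of $x_0$ and of the parameter trajectory.

A *polyhedral certificate with rate* $\gamma$ is a matrix $X\in\mathbb R^{n\times M}$ of rank $n$ and a number $\kappa$ with the following property. For every $\rho\in\mathcal P$, there are $U,G$ with $\|U\|_F,\|G\|_F\le\kappa$ and

$$A(\rho)X+B(\rho)U=XG,\qquad \max_j\Big(G_{jj}+\sum_{i\ne j}|G_{ij}|\Big)\le\gamma.\tag{3}$$

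**Proposition 1** (cf. [7], [8]). *A polyhedral certificate with rate $\gamma$ yields a linear dynamic gain-scheduled controller that guarantees (2) on $\mathcal F^\infty$.*

*Proof.* Let $(U(\rho),G(\rho))$ be the admissible pair of least norm. It is a bounded semialgebraic function of $\rho$, and hence Borel. Complete $X$ by rows $Z$ to an invertible matrix. Introduce a controller state $x_c$ with $x_c(0)=0$, and define $\zeta$ by $X\zeta=x$, $Z\zeta=x_c$. The controller $\dot x_c=ZG(\rho)\zeta$, $u=U(\rho)\zeta$ gives $\dot\zeta=G(\rho)\zeta$. By (3), $\|\zeta(t)\|_1\le e^{\gamma t}\|\zeta(0)\|_1$. ∎

### B. Linear Quadratic Regulator for Markov Jump Systems

Fix $Q\succ0$ and $R\succ0$. The LQR cost is the integral of $x^\top Qx+u^\top Ru$. Put

$$\operatorname{Ric}(\rho,P)=A(\rho)^\top P+PA(\rho)-PB(\rho)R^{-1}B(\rho)^\top P+Q.$$

A *chain* is a continuous-time Markov chain with finitely many modes, generator $\Lambda$, and labels $\rho_i\in\mathcal P$, which need not be distinct. In mode $i$, the parameter equals $\rho_i$.

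The least expected cost on $[0,T]$ from $(x_0,i)$, over inputs adapted to the chain, is $x_0^\top P_i(T)x_0$, where [15, Ch. 4]

$$\tfrac{d}{dT}P_i=\operatorname{Ric}(\rho_i,P_i)+\sum_j\Lambda_{ij}P_j,\qquad P_i(0)=0.$$

The matrices $P_i(T)$ are nondecreasing in $T$. If they are bounded, their limits $P_i^\infty\succeq0$ solve

$$\operatorname{Ric}(\rho_i,P_i)+\sum_j\Lambda_{ij}P_j=0\quad\text{for all }i.\tag{4}$$

Every positive semidefinite solution of (4) is positive definite, because $P_ix=0$ implies $x^\top Qx\le0$.

### C. An Undecidable Orbit Problem

Let $\Gamma$ be a union of nonempty rational polytopes $\Gamma_1,\dots,\Gamma_\ell\subset[0,1]^3\times[0,1]^3$. An *orbit* is a sequence $o_0,o_1,\dots$ with $(o_k,o_{k+1})\in\Gamma$ for all consecutive terms.

**Lemma 1** (cf. [16], [17]). *It is undecidable whether $\Gamma$ has an infinite orbit. If it has none, the lengths of its orbits are bounded.*

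Appendix A recalls the reduction.

## III. Problem Formulation and Approach

**Definition 1** (Optimal rate). A *causal controller* assigns a locally integrable input to each initial state and admissible parameter trajectory. For the same initial state, trajectories that agree on $[0,t)$ must receive inputs that agree almost everywhere on $[0,t)$.

The *optimal rate* $\gamma^*$ is the infimum of all $\gamma$ for which some causal controller guarantees (2) on $\mathcal F^\infty$. The plant is *stabilizable* if $\gamma^*<0$. Using $\mathcal F^{\mathcal V}$ instead defines $\gamma^*_{\mathcal V}$.

This covers all well-posed deterministic state feedbacks, whether static or dynamic, linear or nonlinear.

**Objective 1.** Characterize $\gamma^*$ by finite algebraic conditions that certify both what is achievable and what is not.

Upper bounds come from Proposition 1. For lower bounds, we propose the following notion.

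**Definition 2** (Hautus certificate). A *Hautus certificate* of size $N\ge1$ consists of parameters $\rho_1,\dots,\rho_N\in\mathcal P$, nonzero vectors $p_1,\dots,p_N\in\mathbb R^n$, and a matrix $H\in\mathbb R^{N\times N}$ such that

$$p_i^\top B(\rho_i)=0,\qquad p_i^\top A(\rho_i)=\sum_{j=1}^NH_{ij}\,p_j^\top,\qquad i=1,\dots,N.\tag{5}$$

Its *margin* is

$$\delta=\min_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big).$$

For $N=1$, a certificate is a real uncontrollable eigenvalue of a frozen-time system. For $N>1$, each vector has its own parameter value, and all frozen-time systems may be controllable.

**Remark 1.** Replacing $A$ by $A+aI$ corresponds to multiplying $(x,u)$ by $e^{at}$. It adds $a$ to $\gamma^*$, to $\gamma^*_{\mathcal V}$, and to the rates and margins of all certificates.

## IV. Stabilizability and Optimality Analysis

Subsection IV-A proves that the Hautus test is exact. Proposition 2 gives one inequality, and Lemmas 2–4 give the other. Subsection IV-B draws the consequences for the LQR problem. Subsection IV-C treats rate-bounded parameters and is independent of the first two.

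### A. Exactness of the Hautus Test

**Proposition 2.** *If a Hautus certificate with margin $\delta$ exists, no causal controller guarantees $\|x(t)\|\le Ce^{\gamma t}\|x_0\|$ with $\gamma<\delta$. This holds without any bound on the input, and already for piecewise constant trajectories with values $\rho_1,\dots,\rho_N$.*

*Proof.* Suppose that such a controller exists. Choose $\sigma>1$ with

$$\delta':=\min_i\Big(H_{ii}-\sigma\sum_{j\ne i}|H_{ij}|\Big)>\gamma.$$

Let $x_0=p_1$ and $y_j=p_j^\top x$. Start with an active index $i$ that maximizes $|y_i(0)|$, and call this maximum $c>0$. Hold $\rho=\rho_i$ until some $|y_j|$ first reaches $\sigma|y_i|$. Then make $j$ active and repeat. By causality, this defines the trajectory one interval at a time.

While $i$ is active, (5) gives $\dot y_i=\sum_jH_{ij}y_j$ regardless of the input. Hence $\frac{d}{dt}|y_i|\ge\delta'|y_i|$. After $k$ switches, the active coordinate has modulus at least $c\,\sigma^ke^{\delta't}$.

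Every initial piece with finitely many switches extends to an admissible trajectory, so the assumed bound applies to it. This bounds $k$ on bounded time intervals. The construction therefore continues for all time, and $\delta'>\gamma$ contradicts the assumed bound. ∎

For the converse, we first obtain a seminorm that no input can decrease against the worst parameter value. The Euler iteration below follows [6], and the use of seminorms is in the spirit of [12].

**Lemma 2.** *At least one of the following statements holds.*

*(a) For every $\varepsilon>0$, there is a polyhedral certificate with rate $\varepsilon$.*

*(b) There is a nonzero seminorm $V$ such that, wherever $V$ is positive and differentiable, $p=\nabla V(x)$ satisfies*

$$p^\top B(\rho)=0\quad\text{and}\quad p^\top A(\rho)x\ge0\qquad\text{for some }\rho\in\mathcal P.\tag{6}$$

*Proof.* Write $f(x,\rho,u)=A(\rho)x+B(\rho)u$. For $h>0$, let $V_0(x)=\|x\|$ and

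$$V_{k+1}(x)=\max\Big\{\|x\|,\ \sup_{\rho\in\mathcal P}\min_u\big[V_k(x+hf(x,\rho,u))+h\|u\|\big]\Big\}.$$

Partial minimization of a seminorm gives a seminorm, so every $V_k$ is a norm. The recursion is monotone and $V_1\ge V_0$. Thus $V_{k+1}\ge V_k$ for all $k$.

*Case 1: for some $h$, the sequence is bounded on the unit sphere.* It then converges locally uniformly to a norm $V_\infty$. For fixed $x$ and $\rho$, the minimizers satisfy $h\|u\|\le V_\infty(x)$. A limit point $u$ of them satisfies

$$V_\infty(x+hf(x,\rho,u))+h\|u\|\le V_\infty(x).$$

Let $\mathcal D$ be the unit ball of $V_\infty$. Choose the columns of $X$ in $\mathcal D$ so that their symmetric convex hull contains $(1+h\varepsilon)^{-1}\mathcal D$. Applying the last inequality to each column gives, for every $\rho$,

$$X+h(A(\rho)X+B(\rho)U)=XY.$$

Here the columns of $U$ have norm at most $1/h$, and those of $Y$ have $1$-norm at most $1+h\varepsilon$. The matrix $G=(Y-I)/h$ satisfies (3) with rate $\varepsilon$. This proves (a).

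*Case 2: the sequence is unbounded for every $h$.* For $h_j=1/j$, choose an iterate whose maximum $r_j$ on the unit sphere is at least $j$. Divide it by $r_j$ and call the result $W_j$. These norms are $1$-Lipschitz. A subsequence converges locally uniformly to a seminorm $V$ with maximum one on the unit sphere.

Let $V$ be positive and differentiable at $x$. For large $j$, we have $W_j(x)>\|x\|/r_j$. Since $V_k\le V_{k+1}$, there is then $\rho_j\in\mathcal P$ with

$$W_j(x)-h_j^2\le W_j(x+h_jf(x,\rho_j,u))+h_j\|u\|/r_j\quad\text{for all }u.$$

Pass to a subsequence with $\rho_j\to\rho$. Fix $u$, and let $q_j$ be a subgradient of $W_j$ at $x+h_jf(x,\rho_j,u)$. By convexity,

$$q_j^\top f(x,\rho_j,u)\ge-h_j-\|u\|/r_j.$$

Every limit point of the bounded sequence $q_j$ is a subgradient of $V$ at $x$. Hence $q_j\to p=\nabla V(x)$. It follows that $p^\top f(x,\rho,u)\ge0$ for all $u$, which is (6). ∎

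Next, we eliminate $x$ from (6).

**Lemma 3.** *Let $V$ be as in Lemma 2(b), and let $\mathcal S=\{p:p^\top x\le V(x)\ \forall x\}$. Then every extreme point $p$ of $\mathcal S$ satisfies*

$$p^\top B(\rho)=0\quad\text{and}\quad -A(\rho)^\top p\in T_{\mathcal S}(p)\qquad\text{for some }\rho\in\mathcal P.\tag{7}$$

*Proof.* The set $\mathcal S\ne\{0\}$ is compact, convex and symmetric, and $V$ is its support function. The polar cone of $T_{\mathcal S}(p)$ is $\mathcal N=\{x:p^\top x=V(x)\}$. We first show that (6) holds for this $p$ and every $x\in\mathcal N$.

Let $x\in\mathcal N$ with $V(x)>0$. Then $p$ is an extreme point of the subdifferential $\partial V(x)\subseteq\mathcal S$. By [18, Thm. 25.6], $\partial V(x)$ is the convex hull of the compact set of limits of gradients $\nabla V(x_k)$ with $x_k\to x$. Being extreme, $p$ is itself such a limit. Since $\mathcal P$ is compact, (6) passes to the limit.

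Now let $x\in\mathcal N$ be arbitrary. As $p$ lies on the relative boundary of $\mathcal S$, there is $x_1\in\mathcal N$ with $V(x_1)=1$. For $t>0$, we have $x+tx_1\in\mathcal N$ and $V(x+tx_1)=V(x)+t>0$. Letting $t\to0$ gives (6) for $x$.

The set $\{-A(\rho)^\top p:\rho\in\mathcal P,\ p^\top B(\rho)=0\}$ is thus nonempty. It is compact and convex because $A$ and $B$ are affine. If it missed $T_{\mathcal S}(p)$, strict separation would give $x\in\mathcal N$ with $p^\top A(\rho)x<0$ whenever $p^\top B(\rho)=0$. This contradicts (6). ∎

It remains to replace $\mathcal S$ by a polytope. Its vertices cannot be perturbed freely, since the equations (5) must hold exactly. They can, however, be rescaled individually, and this suffices.

**Lemma 4.** *Let $\mathcal S\ne\{0\}$ be any compact, convex, symmetric set whose extreme points satisfy (7). Then, for every $\varepsilon>0$, there is a Hautus certificate with margin at least $-\varepsilon$.*

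*Proof.* Let $\mathcal W=\operatorname{span}\mathcal S$, and let $\|\cdot\|_{\mathcal S}$ be the norm on $\mathcal W$ with unit ball $\mathcal S$. For an extreme point $p$, take $\rho_p$ from (7). Then $v=-A(\rho_p)^\top p$ lies in $\mathcal W$, and $\|p+hv\|_{\mathcal S}\le1+o(h)$ as $h\downarrow0$. Therefore

$$\|p+h(v-\varepsilon p)\|_{\mathcal S}=(1-h\varepsilon)\Big\|p+\tfrac{h}{1-h\varepsilon}v\Big\|_{\mathcal S}\le1-h\varepsilon+o(h).$$

Hence there are $h_p>0$ and $t_p>1$ with

$$t_p\big(p-h_p(A(\rho_p)^\top+\varepsilon I)p\big)\in\mathcal S.\tag{8}$$

No uniformity in $p$ is needed.

For a finite set $F$ of extreme points that spans $\mathcal W$, let $\mathcal O_F$ be the interior, relative to $\mathcal W$, of $\operatorname{conv}\{\pm t_pp:p\in F\}$. Since $\min_{p\in F}t_p>1$, we have $\operatorname{conv}F\subset\mathcal O_F$. Every point of $\mathcal S$ is a finite convex combination of extreme points, so the sets $\mathcal O_F$ cover $\mathcal S$. They increase with $F$. By compactness, a single $\mathcal O_F$ contains $\mathcal S$.

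List the vectors $t_pp$, $p\in F$, as $p_1,\dots,p_N$, with associated $\rho_i$ and $h_i$. By (8),

$$p_i-h_i(A(\rho_i)^\top+\varepsilon I)p_i=\sum_jc_{ij}p_j\quad\text{with}\quad\sum_j|c_{ij}|\le1.$$

Thus (5) holds with $H_{ii}=-\varepsilon+(1-c_{ii})/h_i$ and $H_{ij}=-c_{ij}/h_i$ for $j\ne i$. The margin is at least $-\varepsilon$. ∎

**Theorem 1** (Hautus test). *For every system (1),*

$$\begin{aligned}\gamma^*&=\sup\{\text{margins of Hautus certificates}\}\\&=\inf\{\text{rates of polyhedral certificates}\}.\end{aligned}$$

*In particular, (1) is stabilizable under arbitrarily fast variations if and only if, for some $\varepsilon>0$, it has no Hautus certificate with margin at least $-\varepsilon$.*

*Proof.* Denote the supremum by $\underline\gamma$ and the infimum by $\overline\gamma$. Propositions 1 and 2 give $\underline\gamma\le\gamma^*\le\overline\gamma$. If $\underline\gamma<\overline\gamma$, then by Remark 1 we may assume $\underline\gamma<0<\overline\gamma$. Statement (a) of Lemma 2 fails, so (b) holds. Lemmas 3 and 4 then give $\underline\gamma\ge0$, a contradiction. ∎

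**Corollary 1.** *There is an algorithm that, given rational $A$, $B$, $\mathcal P$ and $\varepsilon>0$, decides whether $\gamma^*=-\infty$. If not, it returns a rational $a$ with $a\le\gamma^*\le a+\varepsilon$, together with certificates for both inequalities.*

*Proof.* For a fixed size and a fixed rational bound, the existence of either type of certificate is a first-order sentence over the reals. Such sentences are decidable, and algebraic witnesses can be computed [19].

Given a Hautus certificate, keep only vectors $p_i$ that form a basis of their span. They satisfy (5) with a new matrix $H$. By Theorem 1, $\gamma^*=-\infty$ thus holds exactly when there is no certificate of size at most $n$, which is decidable.

If $\gamma^*$ is finite, enumerate sizes and rationals $a$ until there is both a Hautus certificate with margin at least $a$ and a polyhedral certificate with rate $a+\varepsilon$. Theorem 1 ensures termination. ∎

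**Remark 2.** Running the algorithm with decreasing $\varepsilon$ decides stabilizability whenever $\gamma^*\ne0$. We make no claim for the borderline case $\gamma^*=0$.

### B. Guaranteed LQR Performance

Frozen-time stabilizability, as assumed in [2], says that (4) is solvable for all chains with one mode. We now show that the exact condition involves all chains.

**Lemma 5.** *Given a Hautus certificate with margin $\delta$, consider the chain with labels $\rho_i$ and transition rates $\Lambda_{ij}=|H_{ij}|$, $j\ne i$. If (4) has a positive semidefinite solution, then*

$$\delta\le-\frac{\lambda_{\min}(Q)}{2\max_i\|P_i\|}.$$

*Proof.* Scale all $p_j$ by a common factor so that $\max_jp_j^\top P_j^{-1}p_j=1$, and let $i$ attain the maximum. Put $x=P_i^{-1}p_i$ and $y_j=p_j^\top x$. Then $y_i=x^\top P_ix=1$, and $y_j^2\le x^\top P_jx$ by the Cauchy–Schwarz inequality.

Evaluate the $i$-th equation of (4) on $x$. The input term vanishes by (5), so

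$$0=x^\top Qx+2H_{ii}+\sum_{j\ne i}\big[2H_{ij}y_j+|H_{ij}|(x^\top P_jx-1)\big].$$

Each bracket is at least $|H_{ij}|\big((|y_j|-1)^2-2\big)\ge-2|H_{ij}|$. Hence $2\delta\le-x^\top Qx$. The claim follows from $\|x\|^2\ge1/\|P_i\|$. ∎

**Theorem 2.** *Let $Q\succ0$ and $R\succ0$.*

*(a) If $\gamma^*>0$, there is a single chain for which (4) has no positive semidefinite solution.*

*(b) The plant is stabilizable if and only if (4) has a positive semidefinite solution for every chain, with a bound independent of the chain.*

*(c) Let the plant be stabilizable, and let $\mathcal R$ be the closed convex hull of the matrices $P_i^\infty$ of all chains. Put $J^*(x)=\max_{P\in\mathcal R}x^\top Px$ and*

$$u=-R^{-1}B(\rho)^\top Px,\qquad P\in\arg\max_{P'\in\mathcal R}x^\top P'x.\tag{9}$$

*For all trajectories in $\mathcal F^\infty$, closed-loop solutions exist. All of them decay uniformly exponentially and have cost at most $J^*(x_0)$. No causal controller that depends measurably on the parameter trajectory guarantees a smaller cost.*

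*Proof.* Part (a) and the "if" direction of (b) follow from Theorem 1 and Lemma 5.

Let $\gamma^*<0$. Theorem 1 and Proposition 1 give a controller with Borel coefficients whose cost is at most $c\|x_0\|^2$ on every trajectory. Its input is adapted to any chain. Therefore $P_i(T)\preceq cI$ and $P_i^\infty\preceq cI$. This proves (b) and shows that $\mathcal R$ is compact.

The worst-case cost of a measurable causal controller is at least its expected cost under any chain. It is thus at least $J^*(x_0)$.

To analyze (9), let $\bar P=\sum_j\pi_jP_j^\infty$ be a finite convex combination, and let $\rho\in\mathcal P$ and $h>0$. Take the disjoint union of the chains involved. Add a mode $0$ with label $\rho$ that jumps to mode $j$ at rate $\pi_j/h$ and is never re-entered. The matrices of the old modes do not change, so (4) gives

$$P_0^\infty=\bar P+h\operatorname{Ric}(\rho,P_0^\infty).$$

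Since $\operatorname{Ric}$ is bounded and Lipschitz on $\mathcal P\times\mathcal R$, the matrix $\bar P+h\operatorname{Ric}(\rho,\bar P)$ lies within $O(h^2)$ of $\mathcal R$, uniformly in $\bar P$. By continuity, this holds for all $\bar P\in\mathcal R$. Letting $h\to0$ shows that

$$x^\top\operatorname{Ric}(\rho,P)x\le0\quad\text{for every maximizer }P\text{ in (9)}.$$

The maximizers form a compact convex set that is upper semicontinuous in $x$. The closed-loop inclusion has linear growth and hence global solutions [20].

Along a solution, let $t$ be a time at which $x$ and $J^*(x)$ are differentiable, and let $P$ be the maximizer used at $t$. The function $J^*(x(\tau))-x(\tau)^\top Px(\tau)$ is nonnegative and vanishes at $\tau=t$, so its derivative vanishes there. Thus, almost everywhere,

$$\tfrac{d}{dt}J^*(x)=x^\top\operatorname{Ric}(\rho,P)x-x^\top Qx-u^\top Ru\le-x^\top Qx-u^\top Ru.$$

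As $J^*$ lies between two positive multiples of $\|x\|^2$, the cost bound and exponential decay follow. ∎

**Remark 3.** Maxima of quadratic forms are a known class of Lyapunov functions [21]. Part (c) identifies the quadratic forms that give the exact cost.

### C. Rate-Bounded Parameters

A rate bound can only make stabilization easier. Nevertheless, it destroys the computability established in Corollary 1. The reason is that a plant can lose controllability exactly along parameter trajectories that carry out a computation.

Write $\rho=(\xi,\nu)$ with $\xi$ and $\nu$ of equal dimension. Given quadratic forms $g_k(\xi)=\xi^\top E_k\xi$, call a trajectory in $\mathcal P$ *exact* on an interval if $\xi$ is Lipschitz, $\dot\xi=\nu$ almost everywhere, and $g(\xi)=0$ there.

**Lemma 6.** *From $\Gamma$, one can compute a nonempty rational polytope $\mathcal P$, a rational box $\mathcal V$ centered at zero, and rational matrices $E_k$ with the following properties.*

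*(a) If $\Gamma$ has an infinite orbit, some trajectory in $\mathcal F^{\mathcal V}$ is exact on $[0,\infty)$.*

*(b) Otherwise, there is $T>0$ such that no trajectory is exact on $[0,T]$.*

*(c) No point of $\mathcal P$ satisfies both $\nu=0$ and $g(\xi)=0$.*

The construction is given in Appendix B.

**Theorem 3.** *Consider rational systems (1) with a constant input matrix, controllable frozen-time systems, and a rational box $\mathcal V$ centered at zero.*

*(a) No algorithm distinguishes $\gamma^*_{\mathcal V}=-\infty$ from $\gamma^*_{\mathcal V}\ge1$, even if one of the two is known to hold.*

*(b) No sound system of finite, algorithmically verifiable certificates proves $\gamma^*_{\mathcal V}\ge0$ for all such systems with $\gamma^*_{\mathcal V}\ge1$.*

*Proof.* With the data of Lemma 6, consider

$$\dot\eta=\nu^\top z+\xi^\top v,\qquad\dot z=v-\sum_k\omega_kE_k\xi,\qquad\dot q=u,\tag{10}$$

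where $q=(v,\omega)$. The state is $(\tilde x,q)$ with $\tilde x=(\eta,z)$. The state matrix is affine in $\rho$, and the input matrix is constant. Along Lipschitz parameter trajectories, $y=\eta-\xi^\top z$ satisfies

$$\dot y=(\nu-\dot\xi)^\top z+g(\xi)^\top\omega.\tag{11}$$

For constant $\rho$, the signal $v$ controls $z$ freely, and by Lemma 6(c), either $z$ or $\omega$ acts on $y$. Adding input integrators preserves controllability. Hence all frozen-time systems are controllable.

*If $\Gamma$ has an infinite orbit,* then $y$ is constant along an exact trajectory, whatever the input. Thus $\gamma^*_{\mathcal V}\ge0$.

*If $\Gamma$ has no infinite orbit,* we show that $\gamma^*_{\mathcal V}=-\infty$. Put

$$e(t)=\int_0^t(\nu-\dot\xi)\,dt',\qquad\varphi(t)=\tfrac12\|e(t)\|^2+\int_0^t\|g(\xi)\|^2\,dt'.$$

The admissible trajectories on $[0,T]$ form a compact set in the uniform norm. On this set, $\max_{[0,T]}\varphi$ is continuous, and it is positive by Lemma 6(b). It is therefore bounded below by some $\varphi_0>0$.

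First regard $q$ as the input, fix $\tau\in(0,1]$, and use four phases.

1. Apply $\omega=0$ and $v=-z(0)$ for unit time, so that $z$ becomes zero. Let $y_0$ be the resulting value of $y$, and start $e$ and $\varphi$ at this instant.
2. Apply $\omega=-(y_0/\varphi_0)g(\xi)$, and choose $v$ so that $z=-(y_0/\varphi_0)e$. By (11), $y=y_0(1-\varphi/\varphi_0)$. Stop when $\varphi$ first equals $\varphi_0$, which takes at most time $T$.
3. With $\omega=0$ and constant $v$, return $z$ to zero in time $\tau$. By (11), $|y|=O(\tau|y_0|)$ afterwards.
4. Apply $q=0$ until the total time is $T+3$.

This defines a causal input $\bar q$ with

$$\|\bar q\|\le C\|\tilde x(0)\|/\tau,\qquad\|\tilde x(T+3)\|\le C\tau\|\tilde x(0)\|,$$

where $C$ is independent of $\tau$ and of the trajectory.

For the actual plant (10), apply $u=\kappa(\bar q-q)$ with $\kappa>0$. Then $\|q\|\le q_{\max}:=\max\{\|q(0)\|,\sup\|\bar q\|\}$ and $q-\bar q=-\dot q/\kappa$. Write the first two equations of (10) as $\dot{\tilde x}=A_0(\rho)\tilde x+B_0(\rho)q$, with transition matrix $\Phi$. The deviation of $\tilde x(t)$ from its value under $\bar q$ is

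$$-\frac1\kappa\int_0^t\Phi(t,t')B_0(\rho(t'))\,\dot q(t')\,dt'.$$

Since $\rho$ is uniformly Lipschitz, integration by parts bounds this by $O(q_{\max}/\kappa)$. Phase 4 lasts at least unit time, so $\|q(T+3)\|\le e^{-\kappa}q_{\max}$.

Choosing first $\tau$ small and then $\kappa$ large contracts the full state by any prescribed factor in the fixed time $T+3$. Meanwhile, states and inputs stay bounded by a constant times the initial norm. Repeating the cycle gives $\gamma^*_{\mathcal V}=-\infty$.

Adding $I$ to the state matrix turns the two cases into $\gamma^*_{\mathcal V}\ge1$ and $\gamma^*_{\mathcal V}=-\infty$. Lemma 1 now proves (a).

Finally, suppose that certificates as in (b) exist. Search in parallel for such a certificate and for a length that no orbit attains. For each length, the second search consists of finitely many linear feasibility problems. Exactly one search terminates, which contradicts Lemma 1. ∎

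## V. Analytical Example

Consider the plant

$$A(\rho)=\begin{bmatrix}a&1&\rho\\0&a&1\\0&0&a\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\mathcal P=[-1,1].$$

Along every parameter trajectory, it is controllable on every interval longer than $2$. Indeed, a nonzero solution of $\dot p=-A(\rho)^\top p$ with $B^\top p\equiv0$ forces $\rho(t)=t+\text{const}$ almost everywhere. In particular, all frozen-time systems are controllable, and no individual trajectory obstructs stabilization.

Nevertheless, $\rho_1=1$, $\rho_2=-1$ and

$$p_1=\begin{bmatrix}1\\-1\\0\end{bmatrix},\qquad p_2=\begin{bmatrix}2\\2\\0\end{bmatrix},\qquad H=aI+\begin{bmatrix}-1/2&1/4\\-1&1/2\end{bmatrix}$$

form a Hautus certificate with margin $a-3/4$. For $a=1$, no causal controller stabilizes the plant.

Theorem 1 also gives the exact value

$$\gamma^*=a-\lambda,\qquad\text{where }2\lambda=1+e^{-2\lambda},\quad\lambda\approx0.6392.$$

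By Remark 1, it suffices to show that $\gamma^*=0$ for $a=\lambda$.

*Lower bound.* Let $p(\rho)=e^{-\lambda\rho}(1,-\rho,0)^\top$ and $\mathcal S=\operatorname{conv}\{\pm p(\rho):\rho\in\mathcal P\}$. Then $p(\rho)^\top B=0$ and $-A(\rho)^\top p(\rho)=p'(\rho)$. For $\rho<1$, this vector lies in $T_{\mathcal S}(p(\rho))$. For $\rho=1$, it is a positive multiple of $-p(-1)-p(1)$, because $(1-\lambda)/\lambda=\tanh\lambda$. So (7) holds, and Lemma 4 with Proposition 2 gives $\gamma^*\ge0$.

*Upper bound.* In any certificate, the third entries of all $p_i$ vanish. The third component of (5) then forces $p_i=c_i\,p(\rho_i)$. Put $x(\rho)=e^{\lambda\rho}(1-\lambda\rho,-\lambda,0)^\top$. Then

$$p(\rho)^\top A(\rho)x(\rho)=0,\qquad p(\sigma)^\top x(\rho)=\psi(\lambda(\rho-\sigma)),$$

where $\psi(s)=(1-s)e^s$. We have $\psi(0)=1$, $\psi(2\lambda)=-1$, and $|\psi|\le1$ on $[-2\lambda,2\lambda]$.

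Choose $i$ with maximal $|c_i|$, and multiply the second equation of (5) by $x(\rho_i)/c_i$. This gives $0\ge H_{ii}-\sum_{j\ne i}|H_{ij}|$. No certificate has a positive margin, so Theorem 1 gives $\gamma^*\le0$.

The plant is thus stabilizable exactly when $a<\lambda$. By Lindemann's theorem, $\lambda$ is transcendental. For rational $a$, the supremum of the margins at any fixed size is algebraic or $-\infty$. Hence certificates of unbounded size are needed in Theorem 1, already for three states, one input and one parameter.

## VI. Conclusion

For polytopic LPV systems with arbitrarily fast parameters, finite Hautus certificates give the exact limit on the rate achievable by causal state feedback. For rational data, this limit is computable to any accuracy. For positive definite weights, Markov jump Riccati equations determine both stabilizability and the best guaranteed LQR cost. With rate bounds, no algorithm approximates the optimal rate. It remains open to bound the certificate size needed for a given accuracy and to find good certificates efficiently.

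## Appendix

### A. Proof of Lemma 1

Hooper [16] proved that it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape content, from which it never halts. We use the standard affine encoding (cf. [17]).

Let the tape symbols be $0,\dots,r-1$, and put $\beta=2r$. Encode the machine states by distinct rationals in $[0,1]$, and a half-tape $\sigma_1\sigma_2\dots$ by $\sum_k2\sigma_k\beta^{-k}$. The intervals $I_\sigma=[2\sigma/\beta,(2\sigma+1)/\beta]$ are disjoint. Pushing $\sigma$ is the map $t\mapsto(t+2\sigma)/\beta$ from $[0,1]$ onto $I_\sigma$, and popping is its inverse.

Each non-halting combination of a state $q$ and two leading symbols $\sigma,\sigma'$ thus gives an affine map on $\{q\}\times I_\sigma\times I_{\sigma'}$. Let the $\Gamma_j$ be the graphs of these maps. A non-halting run then gives an infinite orbit.

Conversely, call a half-tape compatible with $t\in[0,1]$ if it begins with the finite or infinite word obtained by popping $t$ for as long as possible. Compatible half-tapes always exist, and pushing and popping preserve compatibility. An infinite orbit therefore follows a non-halting run.

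The bound on the orbit lengths follows from the compactness of $\Gamma$ by a diagonal argument. ∎

### B. Proof of Lemma 6

Let $\theta$ consist of a clock $(c,s)$, registers $a,b\in\mathbb R^3$, their velocities $\hat a,\hat b$, and points $w_1,\dots,w_\ell\in\mathbb R^6$. Impose

$$\dot c=-s,\qquad\dot s=c,\qquad\dot a=\hat a,\qquad\dot b=\hat b,\tag{12}$$

and

$$\begin{gathered}c^2+s^2=1,\qquad w_j\in\Gamma_j\quad(j=1,\dots,\ell),\\(1+2c)\|\hat a\|^2\le0,\qquad(1-2c)\|\hat b\|^2\le0,\\(10s-9)\prod_j\|(a,b)-w_j\|^2\le0,\\(-10s-9)\prod_j\|(b,a)-w_j\|^2\le0.\end{gathered}\tag{13}$$

*From solutions to orbits.* Along a Lipschitz solution, $(a,b)\in\Gamma$ when $s=1$. During the next half turn, $c\le0$, so $b$ is constant. At its end, $s=-1$ and $(b,a)\in\Gamma$. During the following half turn, $a$ is constant. A solution on an interval of length $k\pi$ thus yields an orbit with $k$ steps.

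*From orbits to solutions.* Given an infinite orbit, take $(c,s)=(\cos t,\sin t)$. Start with $(a,b)=(o_0,o_1)$, and let one $w_j$ equal this pair. Load the following orbit points alternately into $a$, while $c<-1/2$, and into $b$, while $c>1/2$. During the same windows, move a suitable $w_j$ along a segment in $\Gamma_j$ to the pair that is checked next. Since $|s|<9/10$ in these windows, (13) holds.

Use one fixed $C^3$ piecewise polynomial ramp of unit duration for all moves. Then $\theta$ is $C^2$, and the entries of $\theta,\dot\theta,\ddot\theta$ are bounded by an absolute integer constant $c_0\ge1$.

*Lifting.* Let $D=2\ell+1$ and $L=D^2c_0^D$. Index the entries of $\xi$ and $\nu$ by the monomials $\mu$ in $\theta$ of degree at most $D$, including the constant monomial $1$. Define $\mathcal P$ by the following linear conditions:

- All entries lie in $[-L,L]$, and $\xi_1=1$.
- The constraints (13) hold with each monomial $\mu$ replaced by $\xi_\mu$.
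- The relations $\nu_c=-\xi_s$, $\nu_s=\xi_c$, $\nu_a=\xi_{\hat a}$ and $\nu_b=\xi_{\hat b}$ hold.

The polytope is nonempty, since (13) can be satisfied with $(c,s)=(1,0)$ and $a=b=\hat a=\hat b=0$. Let $\mathcal V$ be the box with half-width $L$. Let the $g_k$ be the forms $\xi_1\xi_{\mu\mu'}-\xi_\mu\xi_{\mu'}$ with $\deg(\mu\mu')\le D$.

On $\mathcal P$, the equation $g(\xi)=0$ says that $\xi$ is the monomial vector of some $\theta$ satisfying (13). An exact trajectory therefore gives a Lipschitz solution of (12) and (13). Together with Lemma 1, this proves (b).

For the solution built from an infinite orbit, the monomial vector $\xi$ and its first two derivatives have entries bounded by $L$. Hence $(\xi,\dot\xi)$ belongs to $\mathcal F^{\mathcal V}$ and is exact, which proves (a).

Finally, $g(\xi)=0$ implies $\nu_c^2+\nu_s^2=1$, which proves (c). ∎

## References

[1] J. S. Shamma and M. Athans, "Gain scheduling: Potential hazards and possible remedies," *IEEE Control Syst. Mag.*, 1992.

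[2] A. Gießler, F. Strehle, J. Illerhaus, and S. Hohmann, "Dynamic state-feedback control for LPV systems: Ensuring stability and LQR performance," arXiv:2505.22248, 2025.

[3] M. L. J. Hautus, "Stabilization, controllability and observability of linear autonomous systems," *Indag. Math.*, 1970.

[4] B. R. Barmish, "Necessary and sufficient conditions for quadratic stabilizability of an uncertain system," *J. Optim. Theory Appl.*, 1985.

[5] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, 1999.

[6] F. Blanchini, "Nonquadratic Lyapunov functions for robust control," *Automatica*, 1995.

[7] F. Blanchini and S. Miani, "Stabilization of LPV systems: State feedback, state estimation, and duality," *SIAM J. Control Optim.*, 2003.

[8] F. Blanchini, S. Miani, and C. Savorgnan, "Stability results for linear parameter varying and switching systems," *Automatica*, 2007.

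[9] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: A convex characterization," arXiv:2506.03759, 2025.

[10] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[11] T. J. Meijer, V. S. Dolk, and W. P. M. H. Heemels, "Certificates of nonexistence for Lyapunov-based stability, stabilizability and detectability of LPV systems," arXiv:2305.15982, 2023.

[12] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Autom. Control*, 2017.

[13] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, 1992.

[14] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, 2000.

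[15] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

[16] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symb. Log.*, 1966.

[17] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theor. Comput. Sci.*, 2001.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[21] R. Goebel, A. R. Teel, T. Hu, and Z. Lin, "Conjugate convex Lyapunov functions for dual linear differential inclusions," *IEEE Trans. Autom. Control*, 2006.
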